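# A sharp computational threshold for error bars in quantum process tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bars for a quantum process can be computed by a random walk over its Stinespring dilations. The environment is given the dimension $d_Ad_B$, the product of the input and output dimensions, although a good gate is well described by far fewer Kraus operators. We ask how far the environment can be shrunk, and find that in the worst case not a single dimension can be spared. With dimension at least $d_Ad_B$, the walk of Thinh, Faist, Helsen, Elkouss and Wehner mixes in polynomial time on every dataset. With any smaller dimension, sampling is NP-hard, even for data generated by a channel of the assumed Kraus rank. It is then hard even to tell whether the distribution sits near the identity or near a phase flip. We also show that, with the full environment, the far tail needed for a certified diamond distance is NP-hard to locate.

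## I. Introduction

Process tomography turns measurement records into statements about a quantum device, and these statements need error bars. Building on work for states [2, 3], Thinh, Faist, Helsen, Elkouss and Wehner [1] obtain them from a posterior distribution on channels. Their prior comes from a Haar-random isometry into the output and an environment $A'B'$ of dimension $d=d_Ad_B$. Their software, QPtomographer, samples the posterior by a Metropolis–Hastings walk over dilations.

The construction makes sense for any environment dimension $r$. A smaller $r$ makes each step cheaper and encodes a bound on the Kraus rank. Such priors [4] and low-rank samplers [5] are both in use. This paper determines for which $r$ the error bars can be computed in time polynomial in the dimension and the number of records.

On the algorithmic side, the posterior for $r\ge d$ is log-concave in the Choi matrix, because the prior is [6]. General convex-body samplers [7] therefore apply, and hit-and-run has been studied for tomography [8]. These results do not cover the walk of Ref. [1], which moves on a curved manifold with a log-likelihood that can be singular. Neither do the bounds for Metropolis chains with smooth potentials [9]. In practice, convergence of tomographic chains is judged by diagnostics [10].

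On the side of hardness, the closest result is due to Meiburg [11], who proved that Bayesian tomography of *pure* states is NP-hard. This is the case $d_A=r=1$. Suess *et al.* [12] proved hardness for optimal error regions in a Gaussian model. For classical mixture weights, Sontag and Roy [13] found sampling to be easy under log-concave Dirichlet priors and hard under extremely sparse ones. To our knowledge, no threshold in $r$ was known.

**Summary of main results:**

1. For $r\ge d$, the walk of Ref. [1] with $e^{iH}$ jumps mixes in polynomial time, whatever the data.
2. For $d_A=d_B$ and every $r<d$, including $r=d-1$, there is no polynomial-time sampler unless $\mathsf{NP}=\mathsf{RP}$.
3. For $r=d$, the tail quantile that defines the confidence interval of Ref. [1] is NP-hard to approximate.

Section II fixes the model. Section III presents the results and the ideas behind them, Section IV gives an example, and Section V discusses limitations. Formal statements and complete proofs are in the Appendices.

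## II. Setup and workflow

Put $m=d_Br$ and write an isometry $V:\mathbb C^{d_A}\to\mathbb C^{d_B}\otimes\mathbb C^r$ as
$$V|a\rangle=\sum_b|b\rangle\otimes u_{ab}.$$
Let $X$ be the $d\times r$ matrix with rows $u_{ab}$. The unnormalized Choi matrix of the channel is $J=XX^\dagger$. It lies in the convex body
$$\mathscr C=\{J\ge0:\operatorname{tr}_BJ=\mathbb 1\}.$$
A Haar-random $V$ induces a prior $\nu^r$ on $\mathscr C$. The measure of Ref. [1] is $\nu^d$.

An experiment uses the channel $n\ge1$ times and measures after each use. In both the prepare-and-measure and the ancilla-assisted scheme, a dataset $E$ gives nonzero matrices $E_i\ge0$, and the likelihood and posterior are
$$\mathcal L(J)=\prod_{i=1}^n\operatorname{tr}(E_iJ),\qquad \mathrm d\nu^r_E\propto\mathcal L\,\mathrm d\nu^r .$$
The settings may depend on earlier outcomes.

The *walk with step size $\sigma$* draws a Hermitian $m\times m$ matrix $H$ with density proportional to $e^{-\operatorname{tr}H^2/2\sigma^2}$. It moves from $V$ to $e^{\mathrm iH}V$ with probability $\min\{1,\mathcal L(e^{\mathrm iH}V)/\mathcal L(V)\}$. We analyze the lazy version, which skips each step with probability $1/2$.

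The samples give a histogram of a figure of merit, such as the entanglement fidelity, its worst-case version, or the distance $f_\diamond$ to a reference channel. Throughout, "distance" between channels means half the diamond norm of their difference. To certify $f_\diamond$ at confidence $1-\epsilon$, Ref. [1] needs the quantile
$$\gamma_E=\min\Big\{\gamma:\ \nu^d_E(f_\diamond>\gamma)\le\tfrac\epsilon2\,s^{-2}\Big\},\qquad s=\binom{2n+d^2-1}{d^2-1}.\tag{1}$$
This tail has weight around $10^{-151}$ in their one-qubit example, and they reach it by extrapolating a fit to the histogram.

## III. Main results

### A. Full environment

**Theorem 1 (informal).** *For $r\ge d$ and a step size of order $(m^3n)^{-1/2}$, the walk has relaxation time $O(m^6n)$ on every dataset.*

The weight of each histogram bin can therefore be estimated to any inverse-polynomial additive accuracy with polynomially many steps.

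The main difficulty is to bound the acceptance probability near the zeros of $\mathcal L$. The environment helps here. Each factor of $\mathcal L$ is the squared norm of a vector with $r$ blocks, and the logarithm of a norm is strictly subharmonic in more than two dimensions. Comparing the jumps $H$ and $-H$, we show that this gain outweighs the error caused by curvature.

### B. Smaller environments

**Theorem 2 (informal).** *Let $d_A=d_B$ and $r<d$. Suppose that $\nu^r_E$ has weight $0.99$ within distance $0.01$ of either the identity or a phase flip on one qubit. Deciding which is NP-hard, even for data drawn from a channel of Kraus rank at most $r$.*

When $r$ is well below $d$, the rank constraint forces continuous parameters to become signs, as in Ref. [11]. Near $r=d-1$ this mechanism is unavailable, since the constraint only says that $J$ is singular.

There we use volume instead. The prior is flat on an $r\times r$ block of $J$, while a further column of $J$ is spread over an ellipsoid determined by that block. Observing that this column is small rewards the block for each of its small eigenvalues. The posterior thus performs rank minimization. This resembles the emptying of mixture components under sparse Dirichlet priors [13, 14], although here it comes from off-diagonal entries and has to respect trace preservation.

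### C. Histograms and certificates

**Theorem 3 (informal).** *For $r=d$, with the completely depolarizing channel as reference, approximating $\gamma_E$ to within $10^{-3}$ is NP-hard.*

Unless $\mathsf{NP}=\mathsf{RP}$, no efficient fit to the histogram can therefore recover the quantile (1) on all datasets.

## IV. Application: A one-qubit example

Let $\Lambda_x$ apply the Pauli operators $\mathbb 1,\sigma_z,\sigma_x,\sigma_y$ with probabilities $0.9(1-x)$, $0.9x$, $0.05$, $0.05$. Consider an experiment that determines every parameter of the channel except $x$.

For $r=4$, the channels consistent with the data form the segment $0\le x\le1$. By Theorem 1 the walk relaxes in $O(n)$ steps of size about $n^{-1/2}$. This is the order of time that free diffusion would need to cross the segment.

For $r=3$, only the two endpoints have admissible rank. One is a noisy memory and the other is a noisy phase flip, so the consistent set has become disconnected. Theorem 2 shows that with many hidden parameters the obstruction affects every algorithm.

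## V. Conclusions

The environment chosen in Ref. [1] is the smallest that can represent every channel. For equal input and output dimensions, it is also the smallest for which the posterior can always be sampled efficiently, unless $\mathsf{NP}=\mathsf{RP}$.

Our constants and powers of $m$ are not optimized and should not be used to tune a simulation. We start the walk from a Haar-random isometry, and we do not treat the elementary-rotation jumps of Ref. [1]. The hard experiments are specially designed and informationally incomplete, so they do not rule out low-rank samplers for well-conditioned complete measurements. We leave open whether Theorem 3 holds with the identity as reference.

## Appendix A: Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. We use the following published results.

**Fact 1** ([6], Proposition 3 and Appendix C). For $r\ge d$, the prior $\nu^r$ has density proportional to $(\det J)^{r-d}$ on $\mathscr C$.

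**Fact 2** [7]. For interior points $u,v$ of a convex body, on a chord with ends $p,p'$ in the order $p,u,v,p'$, define the cross-ratio distance
$$\mathsf d(u,v)=\frac{|u-v|\,|p-p'|}{|p-u|\,|v-p'|}.$$
For every log-concave probability measure $\pi$ with that body as support and every measurable partition $S_1,S_2,S_3$,
$$\pi(S_3)\ge\mathsf d(S_1,S_2)\,\pi(S_1)\,\pi(S_2).$$

**Fact 3** [15]. If a $\pi$-reversible kernel satisfies $\int_S\mathsf P_x(S^c)\,\mathrm d\pi\ge\phi\,\pi(S)\pi(S^c)$ for all $S$, its spectral gap is at least $\phi^2/8$.

**Fact 4** [16]. A $g\times h$ corner of a Haar-random unitary of size $g+h$ is uniformly distributed on the operator-norm unit ball.

**Fact 5** [17]. For some $\delta>0$ there is a polynomial-time map from Boolean formulas to CNF formulas with three distinct variables per clause, with the following property. Satisfiable formulas stay satisfiable, while for the image of an unsatisfiable formula every assignment violates at least a fraction $\delta$ of the clauses. Also, approximating the size of a maximum cut within a factor $1.05$ is NP-hard.

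## Appendix B: Rapid mixing in channel space

Two isometries with the same Choi matrix differ by a unitary on the environment, and the law of $H$ is invariant under conjugation. Hence the Choi matrices visited by the walk form a Markov chain $\mathsf P$ on $\mathscr C$, reversible with respect to $\nu_E^r$.

**Theorem 1.** *Let $r\ge\max\{d,4\}$ and $0<\sigma\le10^{-4}(m^3n)^{-1/2}$. For every dataset, $\mathsf P$ has spectral gap at least $c\sigma^2/m^3$, where $c>0$ is universal. Started from $\nu^r$, it is within total variation $\varepsilon$ of $\nu^r_E$ after $O(\sigma^{-2}m^3n\ln(m/\varepsilon))$ steps.*

We normalize $\operatorname{tr}E_i=1$. The proof follows the usual route from overlap of transitions to conductance, as in Refs. [7, 9, 18]. It needs three propositions.

**Proposition 1.** *If $\mathcal L(V)>0$, then $\Pr[\mathcal L(e^{\mathrm iH}V)\ge\mathcal L(V)/2]\ge1/500$.*

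*Proof.* Let $M_i$ be the linear map $V\mapsto E_i^{1/2}X$, with values regarded as Euclidean vectors. Then $\mathcal L(V)=\prod_i\|M_iV\|^2$, $\|M_i\|\le1$ and $\|M_i\|_2^2=r$. Put
$$a_i=M_iV,\qquad g_i=M_i(\mathrm iHV),\qquad w_i=\ln\big(1+r\sigma^2/\|a_i\|^2\big),\qquad W=\sum_iw_i.$$
As a real vector, $g_i$ is a centered Gaussian. Its covariance satisfies $\Sigma_i\le\sigma^2\mathbb 1$, because $H\mapsto g_i$ is a contraction. It also satisfies $\operatorname{tr}\Sigma_i=r\sigma^2$, because $\mathbb E[(HV)_{ja}\overline{(HV)_{kb}}]=\sigma^2\delta_{jk}\delta_{ab}$. We never assume that different $g_i$ are independent.

*One factor.* Drop the index $i$. For $h(x)=\ln(\|x\|^2+\theta)$ with $\theta>0$,
$$\tfrac12\operatorname{tr}(\Sigma\nabla^2h)\ge\frac{(r-2)\sigma^2}{\|x\|^2+\theta}.$$
The heat equation and Jensen's inequality give
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\,h(a+\sqrt t\,g)\ge\frac{(r-2)\sigma^2}{\|a\|^2+\theta+tr\sigma^2}.$$
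Integrate over $t\in[0,1]$, let $\theta\to0$ and use $r\ge4$. This yields
$$\mathbb E\ln\|a\pm g\|^2\ge\ln\|a\|^2+w/2.\tag{B1}$$

Next, concavity of the logarithm gives $\det(\mathbb 1+2t\Sigma)\ge(1+2t\sigma^2)^r$. Diagonalizing $\Sigma$, we obtain
$$\mathbb E\,e^{-t\|a\pm g\|^2}\le(1+2t\sigma^2)^{-2}\exp\Big(-\frac{t\|a\|^2}{1+2t\sigma^2}\Big).$$
Integrating over $t>0$ with the substitution $u=t/(1+2t\sigma^2)$ gives
$$\sigma^2\,\mathbb E\|a\pm g\|^{-2}\le\min\{\tfrac12,\ \sigma^2/\|a\|^2\}\le\min\{\tfrac12,\ w\}.\tag{B2}$$

*The linearized jump.* Let
$$S=\sum_i\ln\frac{\|a_i+g_i\|\,\|a_i-g_i\|}{\|a_i\|^2}.$$
By (B1), $\mathbb ES\ge W/2$. By the parallelogram law and concavity, the $i$-th term is at most
$$\ln\big(1+\|g_i\|^2/\|a_i\|^2\big)\le w_i\big(1+\|g_i\|^2/r\sigma^2\big).$$
Since $\mathbb E\|g_i\|^4\le3r^2\sigma^4$, the positive part of $S$ has $L^2$ norm at most $3W$. Cauchy–Schwarz gives $W/2\le W/4+3W\Pr[S\ge W/4]^{1/2}$. Thus $\Pr[S\ge W/4]\ge1/144$.

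*The curvature error.* The vector $M_i(e^{\pm\mathrm iH}V)$ differs from $a_i\pm g_i$ by at most $\rho=\|H^2V\|_2/2$. From $\mathbb EH^4=(2m^2+1)\sigma^4\mathbb 1$ we get $\mathbb E\rho^2\le m^3\sigma^4$. By (B2), the sum $T=\sum_{i,\pm}\sigma^2\|a_i\pm g_i\|^{-2}$ has mean at most $\min\{n,2W\}$. By Markov's inequality, with probability at least $1/144-2/1000>1/250$ we have simultaneously
$$S\ge W/4,\qquad \rho^2\le10^3m^3\sigma^4,\qquad T\le10^3\min\{n,2W\}.$$
On this event the relative errors $\epsilon_{i\pm}=\rho/\|a_i\pm g_i\|$ obey
$$\sum_{i,\pm}\epsilon_{i\pm}^2=\rho^2T/\sigma^2\le10^{-2}\min\{1,2W/n\}.$$
So each is at most $0.1$, and their sum is at most $0.2\sqrt W$. Therefore
$$\frac12\ln\frac{\mathcal L(e^{\mathrm iH}V)\,\mathcal L(e^{-\mathrm iH}V)}{\mathcal L(V)^2}\ge S+\sum_{i,\pm}\ln(1-\epsilon_{i\pm})\ge\frac W4-0.4\sqrt W\ge-0.16.$$
One of the two jumps thus keeps at least half the likelihood. Since $H$ and $-H$ have the same law, the claim follows. ∎

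Let $\ell(U)=\|\ln U\|_2$ be the bi-invariant geodesic distance from a unitary $U$ to the identity.

**Proposition 2.** *If $\ell(U_0)\le10^{-6}\sigma/m$, the laws of $e^{\mathrm iH}$ and $e^{\mathrm iH}U_0$ are within total variation $10^{-3}$.*

*Proof.* In terms of the eigenvalues $\lambda_j$ of $H$, the Jacobian of the exponential map is
$$\prod_{j<k}\operatorname{sinc}^2\frac{\lambda_j-\lambda_k}2\ \in\ \big[1-m\|H\|_2^2/12,\ 1\big].$$
Hence the density of $e^{\mathrm iH}$ with respect to Riemannian volume is at least $\varphi(\ell(U))$, where $\varphi(t)=(2\pi\sigma^2)^{-m^2/2}e^{-t^2/2\sigma^2}$. As $\mathbb E\|H\|_2^2=\sigma^2m^2$, Markov's inequality and the Jacobian bound show that $\varphi(\ell(U))$ has integral at least $1-2\cdot10^{-4}$ over $\{\ell\le100\sigma m\}$. On that set both densities are at least
$$\varphi\big(\ell(U)+\ell(U_0)\big)\ge(1-2\cdot10^{-4})\,\varphi(\ell(U)).\qquad∎$$

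**Proposition 3.** *Interior points $J,J'\in\mathscr C$ with $\mathsf d(J,J')\le\kappa\le1/2$ have dilations $V$ and $U_0V$ with $\ell(U_0)\le\kappa\sqrt m$.*

*Proof.* The cross-ratio bound implies $J\pm(J'-J)/\kappa\in\mathscr C$, so $-\kappa J\le J'-J\le\kappa J$. Write $J=XX^\dagger$ and set
$$\Delta=X^\dagger J^{-1}(J'-J)J^{-1}X,\qquad X_t=X(\mathbb 1+t\Delta)^{1/2}.$$
Then $\|\Delta\|\le\kappa$ and $X_tX_t^\dagger=(1-t)J+tJ'\in\mathscr C$. So $X_t$ defines a path of isometries $V_t$ with $\|\dot V_t\|_2\le\kappa\sqrt{d_A/2}$. We can write $\dot V_t=K_tV_t$ with $K_t$ anti-Hermitian and with vanishing diagonal block on $(\operatorname{ran}V_t)^\perp$. Then $\|K_t\|_2\le\sqrt2\|\dot V_t\|_2$, and integrating $K_t$ gives $U_0$. ∎

*Proof of Theorem 1.* Put $\kappa=10^{-6}\sigma m^{-3/2}$ and $\pi=\nu_E^r$. Suppose $\mathsf d(J,J')\le\kappa$ and, without loss of generality, $\mathcal L(J)\ge\mathcal L(J')$. By Propositions 2 and 3, the two proposal distributions are within total variation $10^{-3}$. By Proposition 1, their common part gives mass at least $10^{-3}$ to $\{\mathcal L\ge\mathcal L(J)/2\}$. There both chains accept with probability at least $1/2$. Allowing for laziness, $\mathsf P_J$ and $\mathsf P_{J'}$ share mass at least $\alpha=1/4000$.

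Given $S\subseteq\mathscr C$, define sets of interior points
$$S_1=\{J\in S:\mathsf P_J(S^c)<\alpha/2\},\qquad S_2=\{J\notin S:\mathsf P_J(S)<\alpha/2\},$$
and let $S_3$ be the rest. Then $\mathsf d(S_1,S_2)\ge\kappa$. By reversibility, the flow out of $S$ is at least $\alpha\pi(S_3)/4$.

If $\pi(S_1)<\pi(S)/2$ or $\pi(S_2)<\pi(S^c)/2$, then $\pi(S_3)\ge\pi(S)\pi(S^c)/2$. Otherwise, since $\pi$ is log-concave by Fact 1, Fact 2 gives $\pi(S_3)\ge\kappa\pi(S)\pi(S^c)/4$. Fact 3 with $\phi=\alpha\kappa/16$ proves the gap bound.

For the starting distribution, let $t=\varepsilon/(2dr)$ and $\mathscr C_t=(1-t)\mathscr C+t\mathbb 1/d_B$. Fact 1 gives
$$\nu^r(\mathscr C_t)\ge(1-t)^{d^2+d(r-d)}\ge1-\varepsilon/2.$$
We have $\mathcal L\ge(t/d_B)^n$ on $\mathscr C_t$ and $\mathcal L\le d_A^n$ everywhere. So $\nu^r$ conditioned on $\mathscr C_t$ has density at most $2(d/t)^n$ with respect to $\pi$. After $k$ lazy steps, the total variation distance is at most $\varepsilon/2+(1-\mathrm{gap})^k(d/t)^{n/2}$. ∎

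## Appendix C: Hardness for smaller environments

From now on $d_A=d_B=q$ is a power of two. Let $Z_0=\mathbb 1$, and let $Z_1=\operatorname{diag}(1,\dots,1,-1,\dots,-1)$ be the phase flip on the first qubit.

**Theorem 2.** *Let $1\le r(q)<q^2$ be computable in time polynomial in $q$. There is a family of instances, each consisting of an ancilla-assisted experiment with $\operatorname{poly}(q)$ uses and rational effects, a channel $J_*$ of Kraus rank at most $r$, and a bit $\beta$, with the following properties.*

*(a) The channel $J_*$ is within distance $0.01$ of $Z_\beta$. With probability at least $0.99$ over data drawn from $J_*$, the posterior $\nu^r_E$ has weight at least $0.99$ within distance $0.01$ of $Z_\beta$.*

*(b) If a randomized polynomial-time algorithm finds $\beta$ from the settings and outcomes with probability at least $2/3$ on every instance, then $\mathsf{NP}=\mathsf{RP}$.*

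A sampler with total variation error $1/4$ would find $\beta$. So would an estimate, to within $0.4$, of the posterior median of either fidelity or of the distance to the identity.

### 1. The reduction

We use Selman's selection argument [19]. Let $\phi_0,\phi_1$ be 3-CNF formulas of which exactly one, $\phi_\beta$, is satisfiable. We shall construct an instance satisfying (a) whose settings *and outcome probabilities* are computable from the formulas in polynomial time. Its data can then be simulated without knowing $J_*$.

This implies (b). Given a formula, let $\phi_0,\phi_1$ be its restrictions to the two values of one variable. Run the algorithm on independently simulated datasets and keep the restriction chosen by majority. With high probability this preserves satisfiability, because the choice matters only when exactly one restriction is satisfiable. Repeat for all variables and check the resulting assignment.

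We take $q$ polynomial in, and sufficiently large compared with, the size of the formulas. We fix $p=10^{-6}$ and write $O^*(\tau)$ for a quantity of norm at most $q^{O(1)}\tau$.

### 2. Two tools

For a Hermitian $O$ with $\|O\|\le1/2$, *measuring $O$* means applying the POVM $(\mathbb 1\pm O)/2$ to the Choi state $J/q$. The first outcome has probability
$$\omega=\frac12+\frac{\operatorname{tr}(OJ)}{2q}\in\Big[\frac14,\frac34\Big].$$
If it occurs with frequency $f$ in $n_0$ trials, the likelihood is proportional to $e^{-n_0D(f\|\omega)}$. The binary relative entropy obeys
$$2(f-\omega)^2\le D(f\|\omega)\le\tfrac{16}3(f-\omega)^2.\tag{C1}$$

**Proposition 4.** *Let $\operatorname{rank}J_*\le r\le q^2$ and $0<\tau<1$. Measure each of $O_1,\dots,O_L$ on $J_*$ a number $n_0$ of times, where $n_0$ exceeds a suitable polynomial in $L,q,1/\tau$. With probability at least $0.999$,*
$$\nu^r_E\big(\max_j|\operatorname{tr}O_j(J-J_*)|>\tau\big)\le e^{-n_0\tau^2/4q^2}.$$

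*Proof.* Put $t=\tau/2q$ and $\theta=t/(10\sqrt L)$. By Hoeffding's inequality, with probability $0.999$ every frequency is within $\theta$ of its mean. By (C1), the likelihood is then at most $e^{-1.62n_0t^2}$ on the set in question. It is at least $e^{-0.22n_0t^2}$ on the ball $\|V-V_*\|\le\theta$ around a dilation of $J_*$.

The isometries have a $\theta$-net of size at most $(3/\theta)^{2q^4}$, and all balls of equal radius have equal Haar measure. The posterior weight is therefore at most $(3/\theta)^{2q^4}e^{-1.4n_0t^2}\le e^{-n_0t^2}$. ∎

To *pin* an affine function of $J$ with polynomially bounded rational coefficients means to measure suitably rescaled observables for its real and imaginary parts. We call $J$ *pinned* if every such function is within $O^*(\tau)$ of its value at $J_*$.

Let $\mathcal D=\{(a,a):1\le a\le q\}$. Let $J_\perp$ be $J$ with the rows and columns in $\mathcal D$ set to zero.

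**Proposition 5.** *Suppose $\operatorname{Re}[(Z_\beta)_{aa}J_{aa,11}]\ge1-10p$ for all $a$, and $\|\operatorname{tr}_BJ_\perp\|\le10p$. Then $J$ is within distance $0.01$ of $Z_\beta$.*

*Proof.* Let $u=u_{11}/\|u_{11}\|$. The first condition gives $\|u_{aa}-(Z_\beta)_{aa}u\|^2\le20p$. The second says that the part of $V$ with $b\ne a$ has squared norm at most $10p$. Hence $\|V-Z_\beta\otimes u\|\le\sqrt{20p}+\sqrt{10p}<0.01$, and this bounds the distance between the channels. ∎

### 3. The range $r\le q^2-q$

Join the two formulas with a selector variable, and turn each clause into an equation using three slack bits. This gives a linear system with bounded integer coefficients in signs $y_0,\dots,y_N$. It is solvable, and every solution has $y_0=(-1)^\beta$.

Fix $\vartheta$ with rational sine and cosine and $1-p\le\cos\vartheta<1$. For $q\ge2N+2$, define the affine map $z(y)\in\mathbb C^q$ by
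$$z_{j+1}=\cos\vartheta+\mathrm iy_j\sin\vartheta\quad(1\le j\le N),\qquad z_a=y_0\quad(a>q/2),$$
with all other entries equal to $1$.

Put $p'=p$ if $r>1$ and $p'=0$ if $r=1$, and take a solution $y^*$. The channel $J_*$ applies the unitary $\operatorname{diag}z(y^*)$ with probability $1-p'$. Otherwise it applies one of $r-1$ fixed non-diagonal Pauli operators, chosen uniformly. This noise has a support $\mathcal S$ of dimension $r-1$, orthogonal to $\mathcal D$, on which its eigenvalues are at least $p/q$.

For any $J$ define
$$\zeta_a=\frac{J_{aa,11}}{1-p'},\qquad y_0(J)=\operatorname{Re}\zeta_q,\qquad y_j(J)=\frac{\operatorname{Im}\zeta_{j+1}}{\sin\vartheta}.$$
Pin the diagonal of $J$, all entries outside $\mathcal D\times\mathcal D$, the vector $\zeta-z(y(J))$, and the residuals of the linear system at $y(J)$. The values of these functions at $J_*$ are known without $y^*$.

Let $J$ be pinned and of rank at most $r$. Compress it to $\mathcal D\oplus\mathcal S$ and take the Schur complement of the $\mathcal S$ block. This complement has rank at most one and equals $J_{\mathcal{DD}}+O^*(\tau)$. Its $2\times2$ minors vanish, so $|\zeta_a|^2=1+O^*(\tau)$.

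Thus $y(J)$ is within $O^*(\tau)$ of a sign vector. For a small inverse polynomial $\tau$, integrality forces that vector to solve the system, so $y_0(J)=(-1)^\beta+O^*(\tau)$. Also $\operatorname{tr}_BJ_\perp=p'\mathbb 1+O^*(\tau)$. Propositions 4 and 5 now give (a).

### 4. The prior near full rank

Let $q^2-q<r<q^2$. Split the indices $(a,b)$ into $G=\{b<q\}$, of size $g=q^2-q$, and $Q=\{b=q\}$. Choose $P\subset Q$ of size $h=r-g$ that contains $(q,q)$ and omits $o=(1,q)$. Set $K=G\cup P$, so that $|K|=r$ and $\mathcal D\subset K$.

**Proposition 6.** *Under $\nu^r$, conditionally on $J_{QQ}$, the pair $(J_{GG},J_{GP})$ is uniform on the convex set defined by $J_{KK}\ge0$ and $\operatorname{tr}_BJ_{GG}=\mathbb 1-J_{QQ}$. Conditionally on $J_{QQ}$ and $J_{KK}$,*
$$J_{Go}=J_{GP}J_{PP}^{-1}J_{Po}+\lambda S^{1/2}\xi,\tag{C2}$$
*where $\xi$ is a uniform unit vector in $\mathbb C^g$ and*
$$S=J_{GG}-J_{GP}J_{PP}^{-1}J_{PG},\qquad\lambda^2=J_{oo}-J_{oP}J_{PP}^{-1}J_{Po}.$$

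*Proof.* Condition on the rows $X_Q$, that is, on the block $V_q=\langle q|_BV$. The rest of $V$ is $\tilde V(\mathbb 1-V_q^\dagger V_q)^{1/2}$, with $\tilde V$ a Haar isometry into $\mathbb C^{q-1}\otimes\mathbb C^r$. Since $r\ge g$, Fact 1 applies to $\tilde V$. After a linear change of variables, $J_{GG}$ has density proportional to $(\det J_{GG})^h$ on its affine slice.

Choose the environment basis so that $X_P=(Y,0)$, where $Y$ is $h\times h$ and almost surely invertible. By invariance, $X_G=J_{GG}^{1/2}(\Gamma_1,\Gamma_2)$, where $(\Gamma_1,\Gamma_2)$ consists of $g$ rows of an independent Haar unitary. By Fact 4, $B=J_{GG}^{1/2}\Gamma_1$ has conditional density proportional to $(\det J_{GG})^{-h}$ on $\{BB^\dagger\le J_{GG}\}$. The two determinants cancel. Since $J_{GP}=BY^\dagger$, this proves the first claim.

Given $J_{GG}$ and $B$, invariance gives $X_G=(B,S^{1/2}U)$ with $U$ a Haar unitary of size $g$. The last $g$ entries of row $o$ have norm $\lambda$. Multiplying $X_G$ by the adjoint of that row gives (C2). ∎

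### 5. The range $q^2-q<r<q^2$

*The channels.* Apply Fact 5 to both formulas, and repeat clauses so that each has $M$ of them. Let the variables be $x_1,\dots,x_{N-1}$, and add a selector $x_0$. Consider a bit $c$, a clause of $\phi_c$ on variables $x_{j_1},x_{j_2},x_{j_3}$, and one of its seven satisfying assignments $(e_1,e_2,e_3)$. To these we attach the affine form that equals
$$\tfrac14\Big(|x_0-c|+\sum_{t=1}^3|x_{j_t}-e_t|\Big)\quad\text{on }[0,1]^N.$$
List each such form $\mu=\lfloor q^2/60M\rfloor$ times, and add the $2N$ forms $x_j$ and $1-x_j$. With $k=M\mu$, the list has $14k+2N\le q(q-2)/2$ members, and $k\ge q^2/61$.

Give each member $l$ its own pair of indices $(a,b),(a,b')$ with $b,b'\notin\{a,q\}$. Let $D(x)$ be diagonal, with entries $l(x)/q$ and $(2-l(x))/q$ on that pair and $1/q$ on all unassigned indices. Define
$$J(x)=(1-p)\big[(1-x_0)J_{Z_0}+x_0J_{Z_1}\big]+pD(x),$$
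where $J_{Z_c}$ is the Choi matrix of $Z_c$. This is a channel for every $x\in[0,1]^N$. The difference $J(x)-J(0)$ is supported on $K\times K$, vanishes on $Q\times Q$, and has zero partial trace. Also $J(x)_{Go}=0$.

Let $x^*$ be a satisfying assignment of $\phi_\beta$ with $x_0^*=\beta$, and set $J_*=J(x^*)$. At least $k\ge q$ diagonal entries of $J_*$ vanish, so its rank is less than $r$.

*The experiment.* Let $x_j(J)$ be $q/p$ times the diagonal entry of $J$ at the first index assigned to the form $x_j$. Put
$$\Delta=J_{KK}-J(x(J))_{KK}.$$
Let $\eta=q^{-C}$ and $\tau=\eta^2$, where the large integer constant $C$ is chosen last. We may assume that all $O^*(\tau)$ terms below are at most $\eta/q^2$. The experiment has two parts.

1. Measure the observables with $\operatorname{tr}(OJ)=\operatorname{Re}J_{so}$ and $\operatorname{tr}(OJ)=\operatorname{Im}J_{so}$, for every $s\in G$, each $q^2/\eta$ times.
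2. Pin $\Delta$ and $J_{QQ}$.

All channels $J(x)$ give the same, known, outcome probabilities. The likelihood of part 1 varies by a factor of at most $3^{2gq^2/\eta}$. By Proposition 4, a polynomial $n_0$ therefore ensures that, with probability $0.999$, pinned channels have weight at least $0.999$ under the full posterior. By Markov's inequality, with probability $0.999$ the empirical estimate $\hat v$ of $J_{Go}$ from part 1 satisfies $\|\hat v\|^2\le2000g\eta$. Fix a dataset with both properties.

*The conditional posterior.* Condition on pinned values of $\Delta$ and $J_{QQ}$. The likelihood of part 2 is then constant. By Proposition 6, the prior of $x=x(J)$ is uniform on
$$\Omega=\{x:J(x)_{KK}+\Delta\ge0\}.$$
The diagonal entries for $x_j$ and $1-x_j$ show that $\Omega$ lies within $O^*(\tau)$ of the cube. In particular, $\operatorname{vol}\Omega\le2^N$.

The posterior density of $x$ is proportional to $\Phi(x)$, the likelihood of part 1 averaged over $\xi$ in (C2). By (C1), that likelihood lies between $e^{-2\|J_{Go}-\hat v\|^2/\eta}$ and $e^{-\|J_{Go}-\hat v\|^2/2\eta}$. Pinning gives $J_{PP}\ge(p/2q)\mathbb 1$ and $J_{Po}=O^*(\tau)$. So the first term of (C2) is $O^*(\tau)$, and $\lambda^2=p/q+O^*(\tau)$. Consequently
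$$e^{-O(g)}\,\mathbb E\,e^{-4\lambda^2\xi^\dagger S\xi/\eta}\ \le\ \Phi(x)\ \le\ e^{O(g)}\,\mathbb E\,e^{-\lambda^2\xi^\dagger S\xi/4\eta}.\tag{C3}$$
Here and below, the constants in $O(g)$ do not depend on $C$.

*A lower bound near $x^*$.* Consider the box of points $x\in[0,1]^N$ with $\eta\le|x_j-x_j^*|\le2\eta$ for all $j$. It has volume $\eta^N$. Every form is at least $\eta$ there, so the box lies in $\Omega$.

On $k$ coordinates whose forms vanish at $x^*$, the compression of $J_{GG}$ has norm at most $\eta$. Let $\xi'$ be the part of $\xi$ on the other $g-k$ coordinates. Since $S\le J_{GG}\le q\mathbb 1$,
$$\|S^{1/2}\xi\|\le\sqrt\eta+\sqrt q\,\|\xi'\|.$$
The variable $\|\xi'\|^2$ is distributed as the $(g-k)$-th smallest of $g-1$ independent uniform variables on $[0,1]$. It is therefore at most $\eta/q$ with probability at least $(\eta/q)^{g-k}$. By (C3), throughout the box,
$$\Phi(x)\ge q^{-O(g)}\eta^{g-k}.\tag{C4}$$

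*An upper bound for the wrong selector.* Let $x$ be an interior point of $\Omega$ with $|x_0-\beta|>p$, and let $\bar x$ be the nearest point of the cube. Every form with $c=\beta$ is at least $p/8$ at $\bar x$. If a form with $c\ne\beta$ is smaller than $p/8$, its assignment agrees with the rounding of $\bar x$. This happens for at most one assignment per clause, and only for clauses that the rounding satisfies. By Fact 5, at most
$$k'=(1-\delta)k+2N$$
members of the list are smaller than $p/8$.

Since $J_{KK}\ge pD(\bar x)_{KK}-O^*(\tau)\mathbb 1$, the matrix $J_{KK}$ has at most $k'$ eigenvalues below $p^2/9q$. The same holds for $S$ by interlacing, because $S^{-1}$ is a principal submatrix of $J_{KK}^{-1}$.

For a standard complex Gaussian $\chi\in\mathbb C^g$ and $A\ge0$, we have $\mathbb Ee^{-\chi^\dagger A\chi}=1/\det(\mathbb 1+A)$. The direction of $\chi$ is uniform and independent of its norm, and $\Pr[\|\chi\|\le1]\ge1/(e\,g!)$. Hence
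$$\mathbb E\,e^{-\xi^\dagger A\xi}\le\frac{e\,g!}{\det(\mathbb 1+A)}.$$
Taking $A=\lambda^2S/4\eta$ in (C3) gives
$$\Phi(x)\le q^{O(g)}\eta^{g-k'}.\tag{C5}$$

*Comparison.* By (C4) and (C5), the conditional posterior probability of $|x_0-\beta|>p$ is at most
$$2^Nq^{O(g)}\eta^{\delta k-3N}\le q^{O(q^2)-C\delta q^2/100}.$$
For a large constant $C$ this is below $0.001$.

Finally, let $J$ be pinned with $|x_0-\beta|\le p$. As $\mathcal D\subset K$,
$$\operatorname{Re}[(Z_\beta)_{aa}J_{aa,11}]\ge(1-p)(1-2p)-O^*(\tau).$$
The matrix $\operatorname{tr}_BJ_\perp$ depends only on $J_{GG}$ and $J_{QQ}$, so its norm is at most $p+O^*(\tau)$. Proposition 5 applies to all such $J$, including $J_*$. This proves (a) and completes the proof of Theorem 2. ∎

In this last construction, fitting the data is easy. For either value of $x_0$, any assignment satisfying half the clauses of the selected formula gives a channel of admissible rank with exactly the right outcome probabilities. The hardness comes entirely from the prior volume.

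## Appendix D: Hardness of the confidence threshold

**Theorem 3.** *Let $r=d=q^2$, fix $\epsilon\in(0,1)$, and let $f_\diamond$ be the distance to the completely depolarizing channel. Suppose a randomized algorithm, running in time $\operatorname{poly}(q,n)$, approximates $\gamma_E$ in (1) to within $10^{-3}$ with probability at least $2/3$ on every dataset. Then $\mathsf{NP}=\mathsf{RP}$.*

*Proof.* Take a graph with $N$ vertices and $M$ edges, whose maximum cut contains a fraction $c\ge1/2$ of the edges. Let $q>\max\{N,M\}$ be large. For $x\in\mathbb R^N$ define $w\in\mathbb R^M\subset\mathbb R^{q-1}$ by $w_{\{i,j\}}=(x_i-x_j)/(2\sqrt M)$. By convexity, the maximum of $\|w\|^2$ on $[-1,1]^N$ is $c$.

Put $A_b=|w\rangle\langle q|+|q\rangle\langle w|$ for $b\le q-2$, and $A_{q-1}=A_q=\operatorname{diag}(x,0)$. Then
$$J(x)=\frac1q\sum_{b=1}^q\big(\mathbb 1+(-1)^bA_b\big)\otimes|b\rangle\langle b|$$
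is a channel for $x\in[-1,1]^N$, and $J(0)$ is completely depolarizing. Maximizing over density matrices $\rho$,
$$f_\diamond(J(x))=\frac1{2q}\max_\rho\sum_b\big\|\sqrt\rho\,A_b\sqrt\rho\big\|_1=\tfrac12\|w\|+O(1/q).$$
Let $J_*$ maximize this over the cube. Its value is $f_*=\frac12\sqrt c+O(1/q)$.

Pin $J-J(x(J))$, where $x_j(J)=qJ_{jq,jq}-1$. All $J(x)$ give the same statistics, so data from $J_*$ can be simulated.

For the upper bound, positivity of the diagonal puts $x(J)$ within $O^*(\tau)$ of the cube whenever $J$ is pinned. Hence $f_\diamond(J)\le f_*+O^*(\tau)$ for pinned $J$. Since $s\le(2n+1)^{d^2}$, a polynomial $n_0$ makes the bound of Proposition 4 smaller than $\frac\epsilon2s^{-2}$. So $\gamma_E\le f_*+O^*(\tau)$ with probability $0.999$.

For the lower bound, consider $R=(1-\frac1n)J_*+\frac1n\mathscr C$. By Fact 1, $\nu^d(R)\ge n^{-(d^2-1)}$. On $R$ we have $\mathcal L\ge\mathcal L(J_*)/4$ and $f_\diamond\ge f_*-1/n$. The ratio $\int\mathcal L\,\mathrm d\nu^d/\mathcal L(J_*)$ has mean one over the data, so it is at most $1000$ with probability $0.999$. In that case, for $n\ge d^4$,
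$$\nu^d_E(R)\ge\frac{n^{-(d^2-1)}}{4000}>(4n)^{-(d^2-1)}\ge s^{-2},$$
where we used $s\ge(2n/d^2)^{d^2-1}$. Thus $\gamma_E\ge f_*-1/n$.

With probability above $0.66$, the algorithm therefore determines $\frac12\sqrt c$ to within $2\cdot10^{-3}$. This determines $c$ within a factor $1.03$. By Fact 5, $\mathsf{NP}\subseteq\mathsf{BPP}$, and hence $\mathsf{NP}=\mathsf{RP}$. ∎

## References

[1] L. P. Thinh, P. Faist, J. Helsen, D. Elkouss and S. Wehner, *Practical and reliable error bars for quantum process tomography*, arXiv:1808.00358.

[2] M. Christandl and R. Renner, *Reliable quantum state tomography*, Phys. Rev. Lett. **109**, 120403 (2012).

[3] P. Faist and R. Renner, *Practical and reliable error bars in quantum tomography*, Phys. Rev. Lett. **117**, 010404 (2016).

[4] C. Granade, J. Combes and D. G. Cory, *Practical Bayesian tomography*, arXiv:1509.03770.

[5] T. Adel *et al.*, *A Langevin sampler for quantum tomography*, arXiv:2601.08775.

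[6] R. Kukulski, I. Nechita, Ł. Pawela, Z. Puchała and K. Życzkowski, *Generating random quantum channels*, arXiv:2011.02994.

[7] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Struct. Algorithms **30**, 307 (2007).

[8] C. Oh, Y. S. Teo and H. Jeong, *Efficient Bayesian credible-region certification for quantum-state tomography*, arXiv:1902.02602.

[9] C. Andrieu, A. Lee, S. Power and A. Q. Wang, *Explicit convergence bounds for Metropolis Markov chains*, Ann. Appl. Probab. **34** (2024).

[10] H. H. Nguyen *et al.*, *Opportunistic full reconstruction of 100-dimensional frequency-bin quantum states*, arXiv:2610.03496.

[11] A. Meiburg, *Inapproximability of positive semidefinite permanents and quantum state tomography*, arXiv:2111.03142.

[12] D. Suess, Ł. Rudnicki, T. O. Maciel and D. Gross, *Error regions in quantum state tomography: computational complexity caused by geometry of quantum states*, arXiv:1608.00374.

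[13] D. Sontag and D. M. Roy, *Complexity of inference in latent Dirichlet allocation*, Adv. Neural Inf. Process. Syst. **24** (2011).

[14] J. Rousseau and K. Mengersen, *Asymptotic behaviour of the posterior distribution in overfitted mixture models*, J. R. Stat. Soc. B **73**, 689 (2011).

[15] G. F. Lawler and A. D. Sokal, *Bounds on the $L^2$ spectrum for Markov chains and Markov processes*, Trans. Amer. Math. Soc. **309**, 557 (1988).

[16] B. Collins, *Product of random projections, Jacobi ensembles and universality problems arising from free probability*, Probab. Theory Relat. Fields **133**, 315 (2005).

[17] J. Håstad, *Some optimal inapproximability results*, J. ACM **48**, 798 (2001).

[18] R. Kannan and H. Narayanan, *Random walks on polytopes and an affine interior point method for linear programming*, Math. Oper. Res. **37**, 1 (2012).

[19] A. L. Selman, *P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP*, Math. Systems Theory **13**, 55 (1979).
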